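# A Short Proof of the Threshold Greedy Guarantee for Monotone Submodular Maximization under Fairness Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fair submodular maximization asks for at most $k$ out of $n$ elements, with a lower and an upper budget on each of several disjoint groups. Nguyen, Pham, Le and Snášel based their algorithms for fair influence maximization on one theorem: for a nonnegative monotone submodular objective and feasible budgets, Threshold Greedy is a $(1/2-\epsilon)$-approximation that runs in $O(\frac n\epsilon\log\frac k\epsilon)$ time. We prove this theorem by pairing the output with an optimum, group by group, and summing one inequality over the pairs. The proof uses no matroid theory, no sequence of intermediate optima and no case distinction on the size of the output. The pseudocode needs two small corrections: unusable elements must be ignored, and the output must be completed to meet the lower budgets. We then derive high-probability guarantees for the three influence algorithms of the same authors, assuming that seeds come from the target communities and that a fair set of size $k$ exists. Two of these algorithms are called with a rescaled parameter, and cost is counted in marginal-gain evaluations.

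**Keywords:** fairness budget; submodular maximization; threshold greedy; influence maximization; approximation algorithm

**MSC:** 68W25; 90C27

## 1. Introduction

A campaign on a social network starts from a few seed users, and *influence maximization* is the problem of choosing them so that the expected reach is largest [2]. An unconstrained choice may leave whole communities without a seed. Nguyen, Pham, Le and Snášel [1] therefore give each community a lower and an upper budget, and they call the resulting problem FBIM. Expected reach is monotone and submodular in the standard diffusion models, so FBIM is a case of the following problem.

**Fair Submodular Maximization (FSM) problem.** Given a monotone submodular $f:2^V\to\mathbb R_{\ge0}$, a partition $V_1,\dots,V_K$ of $V$, and integer budgets, solve

$$\max f(S)\quad\text{subject to}\quad |S|\le k,\qquad k_i^l\le |S\cap V_i|\le k_i^u\quad(i=1,\dots,K).\tag{1}$$

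The main theorem of [1], its Theorem 1, states that Threshold Greedy finds a $(1/2-\epsilon)$-approximation for FSM in $O(\frac n\epsilon\log\frac k\epsilon)$ time. It is the only approximation guarantee proved there, since Theorems 2–6 count operations. The proof has four parts: an inductive lemma on the thresholds, an ordering of the optimum obtained from a matroid theorem of El Halabi et al. [3], a calculation for $|S|=k$, and a reduction of $|S|<k$ to that case. It reaches $1/2-2\epsilon$ and then renames $\epsilon$.

This paper makes two contributions.

- We prove the theorem from the definitions, with ratio $1/2-\epsilon$ for the given $\epsilon$ (Theorem 1). The proof rests on one observation: a fair set has room in every group where another fair set has more elements, and it can spare an element in every group where the other has fewer. This pairs the optimum with the output at once. The two corrections that the pseudocode needs are explained in Section 4.1.
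- We prove the $(1/2-\epsilon)$ guarantees announced in [1] for FBIM1, FBIM2 and FBIM3, with the announced numbers of gain evaluations (Theorem 2). Seeds are taken from the target communities, and a fair set of size $k$ is assumed to exist. We rescale the failure parameter of FBIM1 and the accuracy parameter of FBIM3. The sampling analysis is omitted in [1], and Theorem 1 does not depend on it.

**Organization.** Section 2 reviews earlier proofs, and Section 3 fixes definitions. Section 4 contains the whole proof of the main theorem. Section 5 treats the influence algorithms, and Section 6 concludes.

## 2. Related Works

The earlier analyses that we know of take one of two routes.

(1) *Analyses through matroids.* El Halabi et al. (2020) [3] proved that the subsets of feasible solutions of (1) form a matroid, after which any analysis for matroids applies. Fisher et al. (1978) [4] proved the ratio $1/2$ for the greedy algorithm, and Chakrabarty and Côté (2023) [5] gave a proof by dual fitting. Badanidiyuru and Vondrák (2014) [6] introduced decreasing thresholds. Buchbinder et al. (2017) [7] analyze threshold passes by following the best base that contains the current solution, one circuit exchange at a time. Pokutta et al. (2018) [8, Corollary 1] state the ratio $(1-\epsilon)/(2-\epsilon)$ for any matroid, with $O(\frac n\epsilon\log\frac n\epsilon)$ queries. Chen et al. (2024) [9] apply thresholds to an enlarged fairness matroid. A complete proof along this route must establish the matroid property, turn it into a comparison with the optimum, and then account for the gains.

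(2) *Analyses through intermediate optima.* Zhu et al. (2024) [10] study a $k$-submodular version of (1). They transform the optimum into the output step by step, removing an element of the same type whenever possible, and they argue by induction that the next exchange exists.

Our proof borrows from both routes. Charging each optimal element to a chosen one goes back to [4], and the preference for a partner in the same group appears in [10]. Given the matroid theorem of [3], the statement of our Lemma 1 follows from the exchange theorem of Brualdi (1969) [11]. Our simplification is that neither theorem is needed, and neither is a stepwise construction: the group counts give the whole pairing. Treating the completion of the output as one more pass also removes the case $|S|<k$. We claim no new approximation ratio. With a much longer analysis, Terao (2026) [12] obtains $1-1/e-\epsilon$ for any matroid with nearly linearly many queries.

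For influence maximization, reverse sampling is due to Borgs et al. (2014) [13]; see also [14]. FBIM2 and FBIM3 adapt the OPIMC algorithm of Tang et al. (2018) [15], and our treatment of their early stopping follows that paper. FBIM1 adapts DSSA [16]. Huang et al. (2017) [17] found gaps in the original analysis of DSSA, so we do not rely on it.

## 3. Preliminaries

Table 1 lists the notation.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $n$, $k$ | the size of $V$ and the total budget, $k\ge1$ |
| $k_i^l$, $k_i^u$ | the lower and upper budgets of group $i$ |
| $A+v$, $A-v$ | $A\cup\{v\}$ and $A\setminus\{v\}$ |
| $f(B\mid A)$ | the marginal gain $f(A\cup B)-f(A)$ |
| $S$, $F$ | the set chosen by thresholds, and its completion |
| $O$ | a fair set used for comparison, usually an optimal one |

Throughout, $f$ is nonnegative, monotone and submodular. Thus $f(B\mid A)$ does not increase as $A$ grows, and

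$$f(B)-f(A)\le f(B\mid A)\le\sum_{v\in B}f(v\mid A).\tag{2}$$

One evaluation of $f$ takes unit time.

**Definition 1** (Fair and extendable sets [3]). *A set is* fair *if it satisfies the constraints in (1). It is* extendable *if it is contained in a fair set.*

We assume that a fair set exists. Then $A$ is extendable exactly when

$$|A\cap V_i|\le k_i^u\ \text{ for all } i\qquad\text{and}\qquad\sum_i\max(|A\cap V_i|,k_i^l)\le k.$$

These conditions are clearly necessary. If they hold, filling each deficient group up to its lower budget gives a fair set. This is the form of the definition used in [1]. By storing the group counts and the sum, we can test an insertion in constant time.

## 4. Threshold Greedy for FSM

### 4.1. Algorithm Description

The algorithm scans $V$ repeatedly while lowering a threshold $t$. We call each scan a *pass*, including the one in line 6.

**Algorithm 1:** Threshold Greedy

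**Input:** An instance of FSM and $0<\epsilon\le1/2$.
**Output:** A fair set $F$.

1. $S\leftarrow\emptyset$; $\ M\leftarrow\max\{f(v):\{v\}\text{ is extendable}\}$; $\ t\leftarrow M$
2. **while** $t\ge\epsilon M/k$ **do**
3. &emsp;**for** $s\in V\setminus S$: **if** $S+s$ is extendable and $f(s\mid S)\ge t$ **then** $S\leftarrow S+s$
4. &emsp;$t\leftarrow(1-\epsilon)t$
5. $F\leftarrow S$
6. **for** $s\in V\setminus F$: **if** $F+s$ is extendable **then** $F\leftarrow F+s$
7. **return** $F$

If $M=0$, or if no singleton is extendable, all fair sets have the same value and we skip the while loop. We assume $M>0$ from now on.

Lines 1–4 are Algorithm 2 of [1]. We have made two corrections, both standard [3,7].

- In [1] the output is $S$, which need not be fair: an element that the lower budgets require is never chosen if its gain is zero. Line 6 repairs this. We prove the value bound for $S$ itself, so it does not depend on the added elements.
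- In [1], $M$ is the maximum over all of $V$, and the proof uses $M\le f(O)$ for an optimum $O$. This can fail if some element belongs to no fair set, and a sufficiently valuable such element forces $S=\emptyset$. Whenever $M\le f(O)$ does hold, our proof applies unchanged to the original $M$.

### 4.2. Theoretical Analysis

**Lemma 1.** *Let $F$ be an inclusion-maximal fair set and let $O$ be a fair set. There is an injection $\pi:O\to F$ such that $F-\pi(o)+o$ is fair for every $o\in O$.*

**Proof of Lemma 1.** Pair each element of $O\cap F$ with itself. Within each group, pair the remaining elements of $O$ with those of $F$ until one side runs out. Swapping such a pair changes no group count.

A leftover $o\in O$ lies in a group where $F$ has fewer elements than $O$, so $F$ is below the upper budget there. A leftover $s\in F$ lies in a group where $F$ has more elements than $O$, so $F$ is above the lower budget there. Hence $F-s+o$ is fair, and the leftovers may be paired arbitrarily. There are enough of them in $F$: if some $o$ is left over, then $|F|=k\ge|O|$, since otherwise $F+o$ would be fair. $\square$

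**Theorem 1.** *On every feasible instance of FSM with a nonnegative monotone submodular $f$, and for $0<\epsilon\le1/2$, Algorithm 1 runs in $O(\frac n\epsilon\log\frac k\epsilon)$ time. Its output $F$ is fair, and for an optimal solution $O$,*

$$f(F)\ge f(S)\ge\left(\tfrac12-\epsilon\right)f(O).$$

**Proof of Theorem 1.** There are at most $2+\frac1\epsilon\ln\frac k\epsilon$ passes, each taking $O(n)$ time. After line 6, $F$ is a maximal extendable set, hence a maximal fair set. Take $\pi$ from Lemma 1. For $s\in F$, let $t(s)$ be the value of the variable $t$ when $s$ is added, whether in line 3 or in line 6. We claim that

$$(1-\epsilon)f(o\mid S)\le t(\pi(o))\qquad\text{for every }o\in O\setminus S.\tag{3}$$

Let $s=\pi(o)$. If $s$ was added in the first pass, then $f(o\mid S)\le f(o)\le M=t(s)$. Otherwise, the pass before that of $s$ examined $o$ while the current set was some $A\subseteq S-s$. The set $A+o\subseteq F-s+o$ is extendable, so $o$ was refused because of its gain. Thus $f(o\mid S)\le f(o\mid A)<t(s)/(1-\epsilon)$, which proves (3).

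Each $s\in S$ raised $f$ by at least $t(s)$, and each of the at most $k$ elements of $F\setminus S$ has $t(s)<\epsilon M/k$. Summing (3) and using (2), we get

$$(1-\epsilon)f(O\mid S)\le\sum_{s\in F}t(s)\le f(S)+\epsilon M.\tag{4}$$

Since $f(O\mid S)\ge f(O)-f(S)$ and $M\le f(O)$, it follows that $(1-2\epsilon)f(O)\le(2-\epsilon)f(S)\le2f(S)$. $\square$

## 5. Algorithms for FBIM

We now turn to the influence algorithms of [1].

**Definition 2** (FBIM problem). *A network has $n$ nodes and disjoint target communities that contain $T$ nodes in total. Let $\sigma(A)$ be the expected number of nodes activated by the seeds $A$, the seeds included, in the Independent Cascade or Linear Threshold model [2]. The task is to maximize $\sigma$ over the fair subsets of these $T$ nodes, with the communities as groups.*

As in the algorithms of [1], seeds come from the communities. To allow other seeds, add one community with budgets $0$ and $k$, so that $T=n$. Since [1] seeks $k$ seeds, we assume that some fair set has size $k$. Then an optimum $O$ has $\sigma(O)\ge k$, and every maximal fair set has size $k$ by Lemma 1.

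We use two published facts. The first is that a random *reverse reachable* (RR) set $R$ satisfies $\Pr[R\cap A\ne\emptyset]=\sigma(A)/n$ for every $A$ [13,14]. For a list $\mathcal R$ of RR sets, let $\mathrm{Cov}_{\mathcal R}(A)$ be the number of them that meet $A$. This function is monotone and submodular, and it vanishes at $\emptyset$.

The second is the Chernoff bound [18]. A binomial variable $Z$ with mean $\mu>0$ satisfies, for $\lambda>0$,

$$\Pr[Z\ge\mu+\lambda]\le e^{-\lambda^2/(2\mu+2\lambda/3)},\qquad \Pr[Z\le\mu-\lambda]\le e^{-\lambda^2/(2\mu)}.$$

Solving for $\mu$ as in [15] gives, for $a>0$,

$$\Pr[\mu<L_a(Z)]\le e^{-a},\qquad\Pr[\mu>U_a(Z)]\le e^{-a},\tag{5}$$

where

$$L_a(z)=z+\tfrac{2a}3-\sqrt{2az+\tfrac{4a^2}9},\qquad U_a(z)=z+a+\sqrt{2az+a^2}.$$

These are the functions in formulas (18) and (19) of [1], with the squares expanded.

### 5.1. Algorithm Description

*Fair Greedy* [3] starts from $\emptyset$ and repeatedly adds an element of largest gain among those that keep the set extendable, until none is left.

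All three algorithms take parameters $(\epsilon,\delta)$ and work in rounds. Round $j$ has $\theta_j=2^{j-1}\theta_1$ independent RR sets $\mathcal R$, and it selects a fair set $F$ for the objective $\mathrm{Cov}_{\mathcal R}$. With a second sample $\mathcal R'$ of the same size, independent of $\mathcal R$, it computes

$$X=\mathrm{Cov}_{\mathcal R}(F),\qquad Y=\mathrm{Cov}_{\mathcal R'}(F).$$

It returns $F$ if a test succeeds or if the round is the last one. Different rounds may share samples. Write $b=\ln\binom nk$.

**FBIM1** selects with Fair Greedy and starts from $\theta_1=\lceil\sqrt8(1+\epsilon)^2\epsilon^{-2}\ln\frac2\delta\rceil$. Its last round is the first one with

$$\theta_j\ge N:=(8+2\epsilon)\,n\,\frac{\ln\frac2\delta+b}{\epsilon^2}.$$

Its test requires $X,Y>0$, $\epsilon_1\le\epsilon$ and $\delta_1+\delta_2\le\delta$, where

$$\epsilon_1=\frac XY-1,\quad\epsilon_2=\frac{\epsilon-\epsilon_1}{2(1+\epsilon_1)},\quad\epsilon_3=\frac{\epsilon-\epsilon_1}{2(1-1/e)},\quad\delta_1=\exp\left(-\frac{X\epsilon_3^2}{\sqrt8(1+\epsilon_1)(1+\epsilon_2)}\right),$$

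and $\delta_2$ is a positive term whose value we do not need. Here we read lines 11–13 of Algorithm 4 in [1] as in DSSA [16], with the constant $1-1/e$ and negative exponents. Since $N/\theta_1\le3n(1+b/\ln2)$, the number of rounds is, for every $\delta\in(0,1)$, at most

$$\bar r=1+\lceil\log_2(3n(1+b/\ln2))\rceil=O(\log N).$$

**FBIM2** selects with Fair Greedy, has $r=\lceil\log_2\frac n{\epsilon^2k}\rceil$ rounds, and starts from

$$\theta_1=\left\lceil2\left(\tfrac12\sqrt{\ln\tfrac6\delta}+\sqrt{\tfrac12\left(b+\ln\tfrac6\delta\right)}\right)^2\right\rceil\ge b+\ln\tfrac6\delta.$$

With $a=\ln(3r/\delta)$, its test is

$$L_a(Y)\ge\left(\tfrac12-\epsilon\right)U_a(2X).\tag{6}$$

**FBIM3** is FBIM2 with Algorithm 1 in place of Fair Greedy and with $\frac12-2\epsilon$ in (6).

### 5.2. Theoretical Analysis

Let $(\alpha,\beta)=(1,\epsilon)$ for Fair Greedy and $(\alpha,\beta)=(1-\epsilon,2\epsilon)$ for Algorithm 1.

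**Lemma 2.** *If $f(\emptyset)=0$, the output $F$ of either procedure satisfies $f(F)\ge\alpha f(O\mid F)$ for every fair $O$.*

**Proof of Lemma 2.** For Fair Greedy, take $\pi$ from Lemma 1. Each $o\in O\setminus F$ was eligible when $\pi(o)$ was chosen, so $f(o\mid F)$ is at most the gain of $\pi(o)$. Summing over $o$ gives the claim.

For Algorithm 1, note that (3) and (4) did not use the optimality of $O$. Since $f(\emptyset)=0$, the first pass adds some element $s_1$. Its partner $o$, if it has one, satisfies $(1-\epsilon)f(o\mid S)\le(1-\epsilon)M$. We may therefore replace the term $t(s_1)=M$ in (4) by $(1-\epsilon)M$, which cancels $\epsilon M$. Hence $(1-\epsilon)f(O\mid F)\le(1-\epsilon)f(O\mid S)\le f(S)\le f(F)$. $\square$

In particular, Algorithm 1 attains the ratio $(1-\epsilon)/(2-\epsilon)$ of [8] when $f(\emptyset)=0$. Keeping the marginal gain in Lemma 2 lets us handle the last round with a single exponential moment.

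**Lemma 3.** *Let $0<\epsilon\le1/4$ and let $O$ be optimal for FBIM. Run either procedure on $\mathrm{Cov}_{\mathcal R}$, where $\mathcal R$ consists of $\theta$ independent RR sets. Then*

$$\Pr\left[\sigma(F)<\left(\tfrac12-\beta\right)\sigma(O)\right]\le\exp\left(b-2\epsilon^2\theta k/n\right).$$

**Proof of Lemma 3.** Put $\rho=\sigma(O)/n\ge k/n$, and fix a $k$-set $A$ with $\sigma(A)<(\frac12-\beta)\sigma(O)$. Let $p$ be the probability that an RR set meets $A$, and let $q$ be the probability that it meets $O$ but not $A$. Then

$$p\le\left(\tfrac12-\epsilon\right)\rho,\qquad\alpha q\ge\alpha\left(\tfrac12+\beta\right)\rho\ge\left(\tfrac12+\epsilon\right)\rho,$$

where the last step uses $\epsilon\le1/4$. Set $x=1+2\epsilon$ and

$$W=x^{\mathrm{Cov}_{\mathcal R}(A)-\alpha\,\mathrm{Cov}_{\mathcal R}(O\mid A)}.$$

This is a product of $\theta$ independent factors. Convexity gives $x^{-\alpha}\le1-\alpha+\alpha/x$, so each factor has mean

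$$1+p(x-1)+q(x^{-\alpha}-1)\le1+2\epsilon\left(p-\frac{\alpha q}x\right)\le1-2\epsilon^2\rho.$$

By Lemma 2, $F=A$ implies $W\ge1$. Markov's inequality gives $\Pr[F=A]\le e^{-2\epsilon^2\rho\theta}$, and there are at most $e^b$ choices of $A$. $\square$

**Theorem 2.** *Consider an instance of Definition 2 that has a fair set of size $k$, and let $0<\epsilon\le1/4$ and $0<\delta<1$. Each call below returns a fair set $F$, and $\sigma(F)\ge(\frac12-\epsilon)\sigma(O)$ with probability at least $1-\delta$.*

| Algorithm | Called with | Marginal-gain evaluations |
|---|---|---|
| FBIM1 | $(\epsilon,\ (\delta/(2\bar r))^4)$ | $O(kT\log N)$ |
| FBIM2 | $(\epsilon,\ \delta)$ | $O(kT\log\frac n{\epsilon^2k})$ |
| FBIM3 | $(\epsilon/3,\ \delta)$ | $O(\frac T\epsilon\log\frac k\epsilon\log\frac n{\epsilon^2k})$ |

Here $N$ is evaluated at the target parameters $(\epsilon,\delta)$, so these are the three bounds of [1]. As there, they exclude the cost of generating and reading RR sets. For $\epsilon>1/4$, use $\epsilon=1/4$.

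**Proof of Theorem 2.** A round takes $O(kT)$ evaluations with Fair Greedy and $O(\frac T\epsilon\log\frac k\epsilon)$ with Algorithm 1. Multiplying by the number of rounds gives the costs. For the guarantee, we analyze each algorithm with parameters $(\epsilon,\delta)$ and rescale afterwards. We may imagine that all rounds are executed.

Fix a round with sample size $\theta$. Given $\mathcal R$, the variable $Y$ is binomial with mean $\theta\sigma(F)/n$. The variable $\mathrm{Cov}_{\mathcal R}(O)$ is binomial with mean $\theta\sigma(O)/n$, and by Lemma 2 it is at most $X+X/\alpha\le2X/\alpha$. The function $U_a$ is increasing, and $U_a(z/\alpha)\le U_a(z)/\alpha$. So (5) shows that, except with probability $2e^{-a}$,

$$\frac{\sigma(F)}{\sigma(O)}\ge\alpha\,\frac{L_a(Y)}{U_a(2X)}.\tag{7}$$

*FBIM2 and FBIM3.* Except with probability $2\delta/3$, inequality (7) holds in all $r$ rounds. A successful test then gives the ratio $\alpha(\frac12-\beta)$. In the last round, $2\epsilon^2\theta_rk/n\ge\theta_1\ge b+\ln\frac6\delta$, so Lemma 3 gives the ratio $\frac12-\beta$ except with probability $\delta/6$. Finally, $\alpha(\frac12-\beta)$ equals $\frac12-\epsilon$ for FBIM2 and is at least $\frac12-3\epsilon$ for FBIM3.

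*FBIM1.* We show that its test implies (6) with $a=\frac14\ln\frac1\delta$. Since $X/(1+\epsilon_1)=Y$ and $\epsilon_2\ge0$, the condition $\delta_1\le\delta$ gives

$$(\epsilon-\epsilon_1)^2Y\ge16\sqrt8\,(1-1/e)^2a\ge16a.$$

Put $w=\sqrt{aY}$. As $\epsilon_1\le\epsilon$, we obtain $X+4w\le(1+\epsilon)Y$. In particular, $\sqrt{aX}\le\frac32w$ and $a=w^2/Y\le\frac12w$. Therefore

$$\tfrac12U_a(2X)\le X+a+\sqrt{aX}\le(1+\epsilon)Y-2w\le(1+\epsilon)(Y-\sqrt2\,w)\le(1+\epsilon)L_a(Y),$$

which implies (6). By (7), each round before the last returns a set of ratio below $\frac12-\epsilon$ with probability at most $2\delta^{1/4}$. The last round has $\theta\ge N$, so by Lemma 3 it does so with probability at most $\delta/2$. The total is at most $2\bar r\delta^{1/4}$. Replacing $\delta$ by $(\delta/(2\bar r))^4$ finishes the proof. $\square$

## 6. Conclusions and Future Work

For monotone submodular objectives and feasible budgets on disjoint groups, the guarantee of Threshold Greedy follows from the pairing in Lemma 1 and the sum (4). The same pairing covers Fair Greedy and, with standard tail bounds, the three influence algorithms under the conditions of Theorem 2. The proof of Lemma 1 is specific to group budgets; for a general matroid, Brualdi's theorem would take its place. We have not determined whether FBIM1 and FBIM3 satisfy Theorem 2 without rescaling their parameters.
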